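\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}_1}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sens}{\mathrm{sens}}
\newcommand{\diag}{\mathrm{diag}}

\title{Time-Varying Matrix Factorization for Optimal Continual\\
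Mean Estimation Under User-Level Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the running mean of $n$ vectors can be released under user-level differential privacy, when the contributions of a user are at least $b$ steps apart. With $k=\lceil n/b\rceil$, the best known guarantee for the Matrix Factorization mechanism is a root mean squared error of order at least $\sqrt{k/n}$, while the general lower bound is $\Omega(1/\sqrt n+k/n)$. We close this gap, including the constants. The optimal error is $(1+o(1))\big(\kappa/\sqrt n+\pi/(2b)\big)$, uniformly in $b$, where $\kappa<1.94$ is the optimal constant for item-level privacy. We then show that one summability condition describes, up to a constant factor, all error curves that a factorization can achieve on a bounded or unbounded stream. Each of them is attained by an explicit algorithm that stores a single vector. Finally, in high dimension and for small $\delta$, we obtain the corresponding characterization for arbitrary $(\varepsilon,\delta)$-private mechanisms.
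\end{abstract}

\section{Introduction}

A service that publishes a running average, such as the mean size of a transaction, discloses a little about its users with every update. A returning user is exposed repeatedly, and user-level differential privacy asks that all of that user's records be protected together. How much accuracy this costs depends on how often users return, and also on when: a record that arrives early moves the average far more than one that arrives late.

Private continual release goes back to the Binary Tree mechanism \cite{dnpr,css}. The Matrix Factorization mechanism \cite{li,denisov} generalizes it by correlating the noise across steps. It was extended to repeated participation in \cite{multi,banded}, and the latter work introduced the $b$-min-separation condition used here. For prefix sums, the optimal order of the error under this condition was found in \cite{bisr}. Running means of i.i.d.\ samples under pure user-level privacy were studied by George et al.\ \cite{george}. We make no distributional assumption.

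Our starting point is the work of Kalinin, Najar, Roth and Lampert \cite{source} on the running-mean workload. For a stream of length $n$ and $k=\lceil n/b\rceil$ participations, they construct a Toeplitz factorization whose root mean squared error (RMSE) over the first $t$ steps is
\begin{equation}\label{eq:old}
O\left(\sqrt{\frac kt}+\sqrt{\frac{k\ln k}{t\ln^2(n/k)}}\right).
\end{equation}
At $t=n$ they prove a lower bound of $\Omega(\sqrt{k/n})$ for three structured classes of factorizations, and one of $\Omega(1/\sqrt n+k/n)$ for all factorizations. The two differ by a factor of order $\sqrt{\min(k,b)}$, which can be as large as $n^{1/4}$. They leave open the optimal error of general factorizations, as well as the treatment of unbounded streams.

Two recent developments for prefix sums are related to our approach. Andersson et al.\ \cite{unbounded} study counting on unbounded streams with at most $k$ participations per user. They show that a non-Toeplitz doubling construction, with a privacy budget tuned across time, is asymptotically optimal, and that Toeplitz factorizations are not. Their guarantee carries a factor $\sqrt k$ from the first step on, so dividing their counts by $t$ does not remove the term $\sqrt{k/t}$ in \eqref{eq:old}. Second, DP-$\lambda$CGD \cite{cgd} and its extension to fractional matrix powers \cite{bifr} save memory by using a Toeplitz matrix whose inverse has few bands. Our factorization has two bands in its inverse, like DP-$\lambda$CGD, but its coefficients change with time.

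\medskip\noindent\textbf{Contributions}:
We give \textbf{matching upper and lower bounds for continual mean estimation under $b$-min-separation}. Theorem~\ref{thm:sharp} finds the optimal RMSE at step $n$ over all factorizations, up to a factor $1+o(1)$. It improves \eqref{eq:old} by a factor of order at least $\sqrt{\min(k,b)}$. Theorem~\ref{thm:curves} characterizes the achievable RMSE at all steps simultaneously, and covers unbounded streams with no limit on the number of participations. Theorem~\ref{thm:all} gives such a characterization for all private mechanisms, provided that $\delta=O(1/b^2)$ and the dimension is $\Omega(\ln(1/\delta))$.

\section{Background}\label{sec:background}

The stream is a matrix $\bX\in\R^{n\times d}$ whose rows $\bx_t$ lie in the Euclidean unit ball. Its running means $\by_t=\frac1t\sum_{r\le t}\bx_r$ are the rows of $\bA\bX$, where
\[
\bA=\bD\bE,\qquad \bD=\diag\left(1,\tfrac12,\dots,\tfrac1n\right),
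\]
and $\bE$ is the lower triangular all-ones matrix. A set of steps is \emph{$b$-separated} if its elements differ pairwise by at least $b$, where $b\ge1$ is an integer. Such a set has at most $k=\lceil n/b\rceil$ elements. Two streams are neighbors if one results from the other by setting the rows in a $b$-separated set to zero. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if $\mathbb P[\mathcal M(\bX)\in\mathcal S]\le e^\varepsilon\,\mathbb P[\mathcal M(\bX')\in\mathcal S]+\delta$ for all neighbors $\bX,\bX'$ and all events $\mathcal S$.

The sensitivity $\sens_b(\bC)$ is the supremum of $\|\bC\bX\|_F$ over streams supported on a $b$-separated set. It is written $\sens_{k,b}$ in \cite{source}. For $b\ge n$ it equals the largest column norm $\|\bC\|_{1\to2}$. Given $\bA=\bB\bC$, the Matrix Factorization mechanism outputs $\bA\bX+\bB\mathbf Z$, where $\mathbf Z$ has independent centered Gaussian entries with standard deviation
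\[
\sigma_{\varepsilon,\delta}\cdot\sens_b(\bC),\qquad \sigma_{\varepsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\varepsilon .
\]
This is $(\varepsilon,\delta)$-private for $\varepsilon,\delta\in(0,1)$ \cite{dr}. Its RMSE over the first $t$ steps is $\sqrt d\,\sigma_{\varepsilon,\delta}\,\cE_t(\bB,\bC)$, where
\begin{equation}
\cE_t(\bB,\bC)=\frac1{\sqrt t}\|\bB_{:t}\|_F\cdot\sens_b(\bC)
\end{equation}
and $\bB_{:t}$ consists of the first $t$ rows of $\bB$. We write $\cE_n^*$ for the infimum of $\cE_n(\bB,\bC)$ over all factorizations. Rectangular factors are allowed, but they can always be replaced by square lower triangular ones (Proposition~\ref{pro:triangular}). All our bounds on $\cE_t$ hold in every dimension $d\ge1$.

For an unbounded stream we write $n=\infty$. In that case $\bB$ and $\bC$ are infinite lower triangular matrices, and $\sens_b(\bC)$ is the supremum over the leading blocks of $\bC$. Privacy is required for every finite prefix of the output.

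\section{Private User-Level Mean Estimation with Time-Varying Factorizations}

We first explain why the factorization has to change with time. Suppose that $\bC$ is lower triangular and that every column has norm at least $|C_{1,1}|$. This holds for all Toeplitz and all column-normalized matrices. Placing independent random signs at the steps $1,b+1,2b+1,\dots$ shows that $\sens_b^2(\bC)\ge kC_{1,1}^2$. Since $B_{1,1}=1/C_{1,1}$, we get $\cE_t\ge\sqrt{k/t}$, which is the obstruction found in \cite{source}. To avoid it, the late participations of a user must receive a smaller share of the privacy budget than the early ones.

We let the desired accuracy determine these shares. The cumulative error $t\cE_t^2$ is non-decreasing in $t$, so we call a positive non-decreasing sequence $F=(F_t)_{t\le n}$ a \emph{target}. Its \emph{budget} is
\begin{equation}\label{eq:budget}
K(F)=\frac1{F_1}+\frac1{b^2}\sum_{t=1}^n\frac1{F_t}.
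\end{equation}

\begin{definition}[Time-Varying Two-Band Factorization]\label{def:twoband}
Let $F$ be a target with $K=K(F)<\infty$. Put
\[
m_t=\min(b,\sqrt t),\qquad
\psi_t=\inf_{t\le r\le n}\left(\frac tr\right)^{3/4}m_rF_r,\qquad
\phi_t=\max\left(\frac1K,\psi_t\right).
\]
Let $\mathbf U=\diag(\phi_tm_t)$ and $\mathbf V=\diag(\phi_t/m_t)$. Let $\mathbf L$ be the lower triangular Cholesky factor of
\[
\mathbf L\mathbf L^\top=\mathbf V+\bE^{-1}\mathbf U\,\bE^{-\top}.
\]
We define $\bC_F=\mathbf L^{-1}$ and $\bB_F=\bA\mathbf L$.
\end{definition}

The matrix being factored is tridiagonal, so $\bC_F^{-1}$ has two bands. The resulting noise in the prefix sums is a random walk with step variances $V_{t,t}$, plus independent noise with variances $U_{t,t}$. Algorithm~\ref{alg:main} in the appendix uses this description and stores one vector. By comparison, the bound \eqref{eq:old} is proved for an inverse with $b$ bands.

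\begin{lemma}\label{lem:twoband}
The factorization of Definition~\ref{def:twoband} satisfies $\sens_b^2(\bC_F)\le16K(F)$ and $\|(\bB_F)_{:t}\|_F^2\le30F_t$ for all $t$.
\end{lemma}

Table~\ref{tab:summary} compares our bounds with the previous ones. We treat the final step first, and then all steps together. The proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[t]
\centering
\caption{Bounds on the RMSE under $b$-min-separation, with $k=\lceil n/b\rceil$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\toprule
 & \textbf{Kalinin et al.\ \cite{source}} & \textbf{This work}\\
\midrule
Upper bound on $\cE_t$, all $t\le n$
 & $O\Big(\sqrt{\frac kt}+\sqrt{\frac{k\ln k}{t\ln^2(n/k)}}\Big)$
 & $22\sqrt{\frac{1+k/b}{t}}$\\
Upper bound on $\cE_n^*$
 & the above with $t=n$
 & $(1+o(1))\big(\frac\kappa{\sqrt n}+\frac\pi{2b}\big)$\\
Lower bound on $\cE_n^*$
 & $\Omega\big(\frac1{\sqrt n}+\frac kn\big)$
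 & $(1-o(1))\big(\frac\kappa{\sqrt n}+\frac\pi{2b}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Error at the Final Step}

For single participation the optimal error is $\kappa_n/\sqrt n$, where
\[
\kappa_n=\inf_{\bB\bC=\bA}\|\bB\|_F\|\bC\|_{1\to2}.
\]
Lemma~\ref{lem:kappa} shows that $\kappa_n$ increases to a limit $\kappa$, with $\pi/\sqrt6\le\kappa<1.94$. Repeated participation adds one explicit term to this error. We write $H_m$ for the $m$-th harmonic number, with $H_0=0$, and $\Lambda_m=1.07+\frac1\pi\ln m$.

\begin{theorem}[Optimal RMSE]\label{thm:sharp}
For all $1\le b\le n<\infty$,
\begin{equation}\label{eq:sharp}
-\frac{7\Lambda_b}{\sqrt{nb}}
\;\le\;\cE_n^*-\frac\kappa{\sqrt n}-\frac\pi{2b}\;\le\;
\frac{\Lambda_bH_{k-1}}{\sqrt{nb}}.
\end{equation}
In particular, uniformly in $b$ as $n\to\infty$,
\[
\cE_n^*=\left(\frac\kappa{\sqrt n}+\frac\pi{2b}\right)\left(1+O\left(\frac{\ln^2n}{n^{1/4}}\right)\right).
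\]
\end{theorem}

Thus, as long as $k=o(\sqrt n)$, user-level privacy has the same optimal RMSE as item-level privacy, including the leading constant. For the upper bound we cut the stream into blocks of length $b$, as in the two-level counter of \cite{css}, and divide the budget optimally among the blocks. For the lower bound we test the sensitivity on a random user, an idea also used in \cite{bisr}. The signs of our user follow a Markov chain whose correlations equal those between the columns of $\bA$. This choice yields the constant $\pi/2$ already for scalar data.

\subsection{Error at All Steps}

A factorization tuned for step $n$ need not be the best one for an earlier step. The next theorem shows that the budget \eqref{eq:budget} captures the whole trade-off between steps.

\begin{theorem}[Achievable Error Curves]\label{thm:curves}
Let $b\ge1$ and $1\le n\le\infty$. For every target $F$,
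\begin{equation}
\sqrt{\frac{K(F)}5}\;\le\;
\inf_{\bB\bC=\bA}\ \sup_{t\le n}\ \frac{\cE_t(\bB,\bC)}{\sqrt{F_t/t}}
\;\le\;22\sqrt{K(F)}.
\end{equation}
If $K(F)<\infty$, the upper bound holds for the factorization $(\bB_F,\bC_F)$.
\end{theorem}

\begin{corollary}\label{cor:curves}
Let $e_t=\sqrt{1/t+1/b^2}$. Every factorization has $\cE_t\ge e_t/\sqrt5$ for all $t$. Moreover:
\begin{enumerate}
\item[(a)] For $n<\infty$, the constant target gives $\cE_t\le22\sqrt{(1+n/b^2)/t}$ for all $t\le n$. In particular, $\cE_n\le22e_n$.
\item[(b)] For $n<\infty$, the infimum of $\max_{t\le n}\cE_t/e_t$ over all factorizations is $\Theta\big(\sqrt{\ln(2+n/b^2)}\big)$.
\item[(c)] For $n=\infty$, a factorization with $\cE_t=O\big(e_t\ln^\alpha(e+t/b^2)\big)$ for all $t$ exists if and only if $\alpha>1/2$. For such $\alpha$, the implied constant can be chosen to depend on $\alpha$ only.
\end{enumerate}
\end{corollary}

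By part (b), a single factorization can be order-optimal at every step exactly when $k=O(b)$.

\paragraph{Remark on unbounded streams.}
Part (c) addresses the question raised in \cite{source} about unbounded streams with repeated participation. It allows a user to return infinitely often, so the algorithm needs to know neither $n$ nor $k$. In this model every non-zero lower triangular Toeplitz matrix has infinite sensitivity, by the random-sign argument above.

\section{Numerical Comparison}

The upper bound in Theorem~\ref{thm:sharp} is informative at moderate sizes. With $1.94$ in place of $\kappa$, it is achieved by a fully explicit factorization, described in the proof. Table~\ref{tab:numbers} evaluates this bound at the parameters used in \cite{source}. We have run no experiments: our row is a proved upper bound, rounded up. The improvement concerns the RMSE, in which early steps weigh heavily, and we do not claim a smaller variance for each individual release.

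\begin{table}[h]
\centering
\caption{$\cE_n$ at $n=8192$. The first two rows are the values reported in \cite{source}.}
\label{tab:numbers}
\begin{tabular}{lccc}
\toprule
 & $k=4$ & $k=16$ & $k=64$\\
\midrule
Banded inverse factorization of \cite{source} & 0.042 & 0.085 & 0.172\\
Numerically optimized banded Toeplitz (BandMF) & 0.041 & 0.081 & 0.164\\
Upper bound of Theorem~\ref{thm:sharp} & \textbf{0.024} & \textbf{0.030} & \textbf{0.046}\\
\bottomrule
\end{tabular}
\end{table}

\section{Arbitrary Private Mechanisms}

We now allow any private mechanism, including biased and non-linear ones. If $\mathcal M$ has outputs $\widehat\by_t$, we measure its worst-case RMSE by
\[
\cR_t(\mathcal M)=\sup_{\bX}\Big(\frac1t\sum_{r\le t}\E\|\widehat\by_r-\by_r\|_2^2\Big)^{1/2}.
\]
Let $s=\sqrt d\,\sigma_{\varepsilon,\delta}$, so that a factorization has $\cR_t=s\,\cE_t$. Since the constant output $\mathbf 0$ has $\cR_t=1$, only the steps with a smaller error should consume budget. We call a target $F$ \emph{admissible} if
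\begin{equation}\label{eq:admissible}
F_t\ge\min(t,s)\quad\text{for all }t,
\qquad\text{and}\qquad
\frac{s^2}{b^2}\sum_{t:\,F_t<t}\frac1{F_t}\le1 .
\end{equation}

\begin{theorem}[Error Curves of All Mechanisms]\label{thm:all}
There is a universal constant $c$ such that the following holds for $b\ge1$, $1\le n\le\infty$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] For every admissible target $F$ there is an online $(\varepsilon,\delta)$-private mechanism with $t\cR_t^2\le cF_t$ for all $t$.
\item[(b)] Assume that $\delta\le1/(2000b^2)$ and $d\ge1152\ln(1/\delta)$. For every $(\varepsilon,\delta)$-private mechanism with finite errors, online or not, the target $F_t=c\,t\cR_t^2$ is admissible.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:all}(b), for $n<\infty$,
\[
\inf_{\mathcal M\ (\varepsilon,\delta)\text{-private}}\cR_n(\mathcal M)
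=\Theta\left(\min\left\{1,\ \sqrt{\frac sn}+\frac sb\right\}\right).
\]
\end{corollary}

Hence our factorizations are order-optimal among all mechanisms when $s\le b\le\sqrt n$. In general, the term $s/\sqrt n$ can be lowered to $\sqrt{s/n}$ by updating the estimate only once every $\lceil s\rceil$ steps.

The lower bound uses the fingerprinting method \cite{buv,dssuv}, together with the idea of Steinke and Ullman \cite{su} of duplicating users to gain the factor $\ln(1/\delta)$. We need a weighted version of this argument, because a user can contribute unrelated data at each time scale, and each scale is estimated with its own accuracy. The constants in this section are large, and we have not optimized them.

\section{Conclusion and Future Directions}

The rate $\sqrt{k/n}$ for continual mean estimation comes from treating all participations of a user alike. Once the factorization may vary with time, the optimal error is asymptotically $\kappa/\sqrt n+\pi/(2b)$. The trade-off between different steps is governed by a single sum, both for factorizations and, in high dimension, for general mechanisms.

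We do not know a closed form for $\kappa$. It also remains open to characterize the error curves of general mechanisms when $d\ll\ln(1/\delta)$, a regime that includes pure differential privacy.

\begin{thebibliography}{99}
\bibitem{unbounded} J.~D. Andersson, P.~Arkhipov, B.~Jacobsen, N.~Kalinin, and L.~Wurzinger. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604, 2026.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.
\bibitem{banded} C.~A. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. In \emph{NeurIPS}, 2023.
\bibitem{multi} C.~A. Choquette-Choo, H.~B. McMahan, K.~Rush, and A.~Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. In \emph{ICML}, 2023.
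\bibitem{denisov} S.~Denisov, H.~B. McMahan, J.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \emph{NeurIPS}, 2022.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{george} A.~J. George, L.~Ramesh, A.~V. Singh, and H.~Tyagi. Continual mean estimation under user-level privacy. arXiv:2212.09980, 2022.
\bibitem{hku} M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. Preprint, 2025.
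\bibitem{cgd} N.~P. Kalinin et al. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. Preprint, 2026.
\bibitem{bisr} N.~P. Kalinin, R.~McKenna, J.~Upadhyay, and C.~H. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128, 2025.
\bibitem{source} N.~P. Kalinin, A.~Najar, V.~Roth, and C.~H. Lampert. Matrix factorization for practical continual mean estimation under user-level differential privacy. arXiv:2601.22320, 2026.
\bibitem{bifr} N.~P. Kalinin, A.~Rehn, J.~D. Andersson, A.~Honkela, and C.~H. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026.
\bibitem{li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \emph{The VLDB Journal}, 2015.
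\bibitem{su} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.
\end{thebibliography}

\appendix

\section{The Full Algorithm}

\begin{algorithm}[h]
\caption{Running Mean with the Time-Varying Two-Band Factorization}
\label{alg:main}
\begin{algorithmic}[1]
\Require Privacy parameters $(\varepsilon,\delta)$, separation $b$, target $F$ with $K(F)<\infty$.
\State $\sigma\gets4\sqrt{K(F)}\,\sigma_{\varepsilon,\delta}$ and $\bS\gets\mathbf 0$
\For{$t=1$ to $n$}
\State Receive $\bx_t$ and draw independent $\bz,\bz'\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$
\State $\bS\gets\bS+\bx_t+\sqrt{\phi_t/m_t}\,\bz$ \Comment{$\phi_t,m_t$ from Definition~\ref{def:twoband}}
\State \textbf{Release:} $\big(\bS+\sqrt{\phi_tm_t}\,\bz'\big)/t$
\EndFor
\end{algorithmic}
\end{algorithm}

In each coordinate, the noise of Algorithm~\ref{alg:main} has covariance $\sigma^2\bB_F\bB_F^\top$, because
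\begin{equation}\label{eq:cov}
\bB_F\bB_F^\top=\bD\big(\bE\mathbf V\bE^\top+\mathbf U\big)\bD .
\end{equation}
Its output therefore has the law of the Matrix Factorization mechanism, calibrated to the sensitivity bound of Lemma~\ref{lem:twoband}. For the constant target $F_t=1$, the weights are $\phi_t=\max\{(1+n/b^2)^{-1},\,(t/n)^{3/4}\min(b,\sqrt n)\}$.

\section{Key Relationships}

We collect four standard facts about finite matrices. The \emph{cost} of a factorization $\mathbf W=\bB\bC$ of any matrix with $n$ columns is $\|\bB\|_F\,\sens_b(\bC)$.

\begin{proposition}\label{pro:triangular}
Every factorization of $\bA$ can be replaced by a square lower triangular one, without changing the row norms of $\bB$ and without increasing the sensitivity.
\end{proposition}
\begin{proof}
Since $\bB$ has full row rank, $\bB=\mathbf L\mathbf Q$ with $\mathbf L$ invertible and lower triangular and $\mathbf Q\mathbf Q^\top=\mathbf I$. Take the factors $\mathbf L$ and $\mathbf Q\bC=\mathbf L^{-1}\bA$.
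\end{proof}

\begin{proposition}\label{pro:sum}
If finitely many non-zero matrices $\mathbf W_i$ have factorizations of costs $\gamma_i$, then $\sum_i\mathbf W_i$ has a factorization of cost at most $\sum_i\gamma_i$.
\end{proposition}
\begin{proof}
Rescale the factors so that $\|\bB_i\|_F^2=\sens_b^2(\bC_i)=\gamma_i$. Concatenate the $\bB_i$ horizontally and the $\bC_i$ vertically. Both the squared Frobenius norm and the squared sensitivity are then at most $\sum_i\gamma_i$.
\end{proof}

\begin{proposition}[see \cite{hku}]\label{pro:sqrt}
Every row and every column of the $m\times m$ matrix $\bE^{1/2}$ has squared norm at most
\[
\sum_{j=0}^{m-1}\binom{-1/2}{j}^2\le\frac{\ln m+\gamma+\ln16}\pi\le\Lambda_m,
\]
where $\gamma$ is the Euler--Mascheroni constant.
\end{proposition}

\begin{proposition}[Gauss's summation formula]\label{pro:gauss}
Let $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. For $\beta>2\alpha>0$,
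\[
\sum_{j\ge0}\frac{(\alpha)_j^2}{j!\,(\beta)_j}=\frac{\Gamma(\beta)\Gamma(\beta-2\alpha)}{\Gamma(\beta-\alpha)^2}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Single Participation}

\begin{lemma}\label{lem:kappa}
The sequence $\kappa_n$ is non-decreasing, and its limit satisfies $\pi/\sqrt6\le\kappa<1.94$. For every $m\ge1$,
\[
\kappa-\kappa_m\le\frac{2.42\Lambda_m+1.82}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Monotonicity follows by deleting the last row of $\bB$ and the last column of $\bC$. The first column of $\bA$ has norm at most $\|\bB\|_F\|\bC\|_{1\to2}$, which gives $\kappa\ge\pi/\sqrt6$.

For the upper bound, take $\bB=\bD\bE^{3/4}$ and $\bC=\bE^{1/4}$. Here $\bE^\alpha$ is the lower triangular Toeplitz matrix with generating function $(1-x)^{-\alpha}$, whose coefficients are $(\alpha)_j/j!$. By Proposition~\ref{pro:gauss},
\[
\|\bC\|_{1\to2}^2\le\frac{\sqrt\pi}{\Gamma(3/4)^2}<1.181 .
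\]
Let $a_j=(3/4)_j/j!\le1$. Using $\frac1{t^2}=\frac1{t(t+1)}+\frac1{t^2(t+1)}$ and Proposition~\ref{pro:gauss} with $\beta=2$, we get
\[
\|\bB\|_F^2\le\sum_{t\ge1}\frac1{t^2}\sum_{j<t}a_j^2
\le\sum_{j\ge0}\frac{a_j^2}{j+1}+\sum_{t\ge1}\frac1{t(t+1)}
=\frac{\sqrt\pi}{\Gamma(5/4)^2}+1<3.158 .
\]
The product of the two numerical bounds is less than $1.94^2$.

For the last claim, let $n>m$. Split $\bA$ into its first $m$ rows and the groups of rows in $(2^{i-1}m,2^im]$ for $i\ge1$. Within group $i$ we have $\sum t^{-2}\le1/(2^im)$, and only the first $2^im$ columns can be non-zero. Factoring this group through $\bE^{1/2}$ has single-participation cost at most $\Lambda_{2^im}/\sqrt{2^im}$, by Proposition~\ref{pro:sqrt}. Proposition~\ref{pro:sum} with $b=n$ now gives
\[
\kappa_n-\kappa_m\le\frac1{\sqrt m}\sum_{i\ge1}2^{-i/2}\Big(\Lambda_m+\frac{i\ln2}\pi\Big)
\le\frac{2.42\Lambda_m+1.82}{\sqrt m}.\qedhere
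\]
\end{proof}

\subsection{Multi-Participation: the Final Step}

The next lemma is behind the lower bounds in both Theorem~\ref{thm:sharp} and Theorem~\ref{thm:curves}. It uses scalar streams, which embed into every dimension.

\begin{lemma}\label{lem:markov}
Let $\mathbf W=\diag(w_1,\dots,w_n)\bE$ with all $w_t>0$, and let $q_i=\sum_{t=i}^nw_t^2$. For every set of steps $P$ there is a centered random vector $\bx\in\R^n$, with entries $\pm1$ on $P$ and $0$ elsewhere, such that every factorization $\mathbf W=\bB\bC$ satisfies
\[
\|\bB\|_F\big(\E\|\bC\bx\|_2^2\big)^{1/2}\ge\sum_{i\in P}\sqrt{q_i}.
\]
\end{lemma}
\begin{proof}
Let $i_1<i_2<\cdots$ be the elements of $P$. Let $x_{i_1}$ be a uniform sign, and let $x_{i_{l+1}}=\eta_lx_{i_l}$, where the $\eta_l$ are independent signs with means $\sqrt{q_{i_{l+1}}/q_{i_l}}\le1$. Then $\E x_ix_j=\sqrt{q_j/q_i}$ for $i\le j$ in $P$.

Let $\mathbf G$ be the $n\times n$ matrix whose $i$-th row is $\mathbf W_{:,i}^\top/\sqrt{q_i}$ for $i\in P$, and zero otherwise. Columns $i\le j$ of $\mathbf W$ have inner product $q_j$, so $\mathbf G\mathbf G^\top=\E\bx\bx^\top$. Therefore
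\[
\sum_{i\in P}\sqrt{q_i}=\mathrm{tr}(\mathbf W\mathbf G)\le\|\bB\|_F\|\bC\mathbf G\|_F
=\|\bB\|_F\big(\E\|\bC\bx\|_2^2\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $f(x)=\sqrt{1/x-1/n}$ for $0<x\le n$, and $f(x)=0$ for $x>n$. This function is non-increasing and has integral $\frac\pi2\sqrt n$. Comparison with the integral of $x^{-2}$ gives
\begin{equation}\label{eq:f}
\sum_{t=i+1}^n\frac1{t^2}\le f(i)^2\le\sum_{t=i}^n\frac1{t^2}.
\end{equation}

\emph{Upper bound.}
Let $I_j$ be the set of steps in $(jb,(j+1)b]$, for $0\le j<k$. A $b$-separated set meets $I_j$ at most once. Hence $\sens_b(\bC)=\|\bC\|_{1\to2}$ whenever the non-zero columns of $\bC$ lie in a single $I_j$. We split $\bA$ into three kinds of pieces.
\begin{itemize}
\item The columns in $I_0$. We take any factorization of $\bA$ and set the other columns of $\bC$ to zero. The infimum of the resulting costs is at most $\kappa_n\le\kappa$. The explicit choice $\bC=\bE^{1/4}$ has cost less than $1.94$.
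\item For $j\ge1$, the diagonal block $I_j\times I_j$. It equals $\diag(1/t)_{t\in I_j}\bE^{1/2}\cdot\bE^{1/2}$, which has cost at most $\Lambda_b(\sum_{t\in I_j}t^{-2})^{1/2}\le\Lambda_b/(j\sqrt b)$.
\item For $j\ge1$, the part of the columns in $I_j$ below the diagonal block, if there is any. It is the column $(1/t)_{t>(j+1)b}$ times the indicator row of $I_j$. By \eqref{eq:f}, this has cost at most $f((j+1)b)$.
\end{itemize}
Since $\sum_{j\ge1}f(jb)\le\frac1b\int_0^nf$, Proposition~\ref{pro:sum} yields
\[
\sqrt n\,\cE_n^*\le\kappa+\frac{\Lambda_bH_{k-1}}{\sqrt b}+\frac{\pi\sqrt n}{2b}.
\]

\emph{Lower bound.}
By Proposition~\ref{pro:triangular} we may take $\bB$ and $\bC$ to be lower triangular. Let $\bB_1,\bC_1$ be their diagonal blocks on the steps $1,\dots,b$, and let $\bB_2,\bC_2$ be their diagonal blocks on the remaining steps. Then $\bB_1\bC_1$ is the running-mean matrix of size $b$, and $\bB_2\bC_2=\diag(1/t)_{t>b}\,\bE$.

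Apply Lemma~\ref{lem:markov} to the second block, with $P$ the possibly empty set of steps $2b,3b,\dots$ up to $n$. Let $\bx$ be the resulting vector. By \eqref{eq:f},
\[
\|\bB_2\|_F\big(\E\|\bC_2\bx\|_2^2\big)^{1/2}\ge\sum_{j\ge2}f(jb)\ge\frac1b\int_{2b}^\infty f
\ge\frac{\pi\sqrt n}{2b}-\frac{2\sqrt2}{\sqrt b}.
\]
Let $i\le b$ index the longest column of $\bC_1$. The set $\{i\}\cup P$ is $b$-separated. Consider the stream that equals $1$ at step $i$ and agrees with $\bx$ on $P$. The cross term in its squared image under $\bC$ has mean zero because $\E\bx=0$, so
\[
\sens_b^2(\bC)\ge\|\bC_1\|_{1\to2}^2+\E\|\bC_2\bx\|_2^2 .
\]
Also $\|\bB\|_F^2\ge\|\bB_1\|_F^2+\|\bB_2\|_F^2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:kappa} give
\[
\|\bB\|_F\,\sens_b(\bC)\ge\kappa_b+\frac{\pi\sqrt n}{2b}-\frac{2\sqrt2}{\sqrt b}
\ge\kappa+\frac{\pi\sqrt n}{2b}-\frac{2.42\Lambda_b+4.65}{\sqrt b}.
\]
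As $\Lambda_b\ge1.07$, the last numerator is at most $7\Lambda_b$. This proves \eqref{eq:sharp}. The relative bound follows from $\kappa/\sqrt n+\pi/(2b)\ge2n^{-1/4}b^{-1/2}$.
\end{proof}

\subsection{Multi-Participation: All Steps}

\begin{proof}[Proof of Lemma~\ref{lem:twoband}]
All sums over steps are restricted to steps at most $n$. The sequences $m_t$, $\psi_t$ and $\phi_t$ are non-decreasing, and
\begin{equation}\label{eq:m}
m_t/m_r\le\sqrt{t/r}\qquad\text{for }r\le t.
\end{equation}

\emph{The weights.}
The sequence $h_t=1/(m_tF_t)$ is non-increasing, and
\[
\sum_th_t\le\frac1{F_1}\sum_{t\le b^2}\frac1{\sqrt t}+\frac1b\sum_t\frac1{F_t}\le2bK .
\]
Let $\Delta_j=j^{3/4}-(j-1)^{3/4}$. For $r\ge t$ we have $(r/t)^{3/4}=1+t^{-3/4}\sum_{t<j\le r}\Delta_j$. By monotonicity of $h$,
\[
\frac1{\psi_t}=\sup_{r\ge t}\Big(\frac rt\Big)^{3/4}h_r\le h_t+t^{-3/4}\sum_{j>t}\Delta_jh_j .
\]
For $j\ge2$ we have $\Delta_j\sum_{t<j}t^{-3/4}\le\frac34(j-1)^{-1/4}\cdot4(j-1)^{1/4}=3$. Summing over $t$ therefore gives
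\begin{equation}\label{eq:psi}
\sum_t\frac1{\psi_t}\le4\sum_th_t\le8bK .
\end{equation}
In particular $t/\psi_t\le8bK$, so $\phi_t=\psi_t$ for all $t\ge8b$.

\emph{The sensitivity.}
If $n=\infty$, we argue on an arbitrary leading block. Let $\mathbf G=[\,\mathbf V^{1/2}\ \ \bE^{-1}\mathbf U^{1/2}\,]$. Since $\mathbf G\mathbf G^\top=\mathbf L\mathbf L^\top$, the matrix $\bC_F\mathbf G$ has orthonormal rows. Hence every decomposition $\bX=\mathbf P+\bE^{-1}\mathbf R$ satisfies
\begin{equation}\label{eq:split}
\|\bC_F\bX\|_F^2\le\|\mathbf V^{-1/2}\mathbf P\|_F^2+\|\mathbf U^{-1/2}\mathbf R\|_F^2 .
\end{equation}

Let $\bX$ be supported on a $b$-separated set $P$. We spread each contribution over a short window. For $i\in P$, let $\ell_i=\lceil m_i\rceil\le\min(b,i)$, and set the rows $i,\dots,i+\ell_i-1$ of $\mathbf P$ to $\bx_i/\ell_i$. These windows are disjoint, and we cut them off at the end of the stream. All other rows of $\mathbf P$ are zero.

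Then $\mathbf R=\bE(\bX-\mathbf P)$ vanishes outside the windows. Its row $i+j-1$ is $(1-j/\ell_i)\bx_i$ for $1\le j\le\ell_i$. So, on the window of $i$, the squared row norms of $\mathbf P$ sum to at most $1/\ell_i\le1/m_i$, and those of $\mathbf R$ sum to at most
\[
\frac{(\ell_i-1)(2\ell_i-1)}{6\ell_i}\le\frac{\ell_i-1}3\le\frac{m_i}3 .
\]
Every step $r$ of this window satisfies $i\le r\le2i$. By \eqref{eq:m}, $V_{r,r}\ge\phi_i/(\sqrt2m_i)$ and $U_{r,r}\ge\phi_im_i$. The window thus contributes at most $(\sqrt2+\frac13)/\phi_i\le7/(4\phi_i)$ to \eqref{eq:split}.

The first element $i$ of $P$ has $1/\phi_i\le K$. Every later element has $1/\phi_i\le\frac1b\sum_{i-b<t\le i}1/\psi_t$, and these ranges of $t$ are disjoint. By \eqref{eq:psi}, $\sum_{i\in P}1/\phi_i\le9K$. Hence $\sens_b^2(\bC_F)\le\frac74\cdot9K\le16K$.

\emph{The Frobenius norm.}
By \eqref{eq:m}, $\sum_{j\le r}1/m_j\le2r/m_r$. Also $m_r\le r/m_r$. By \eqref{eq:cov}, the squared norm of row $r$ of $\bB_F$ is
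\[
\frac1{r^2}\Big(\phi_rm_r+\sum_{j\le r}\frac{\phi_j}{m_j}\Big)\le\frac{3\phi_r}{rm_r}.
\]
For $r\le t$ we have $\psi_r\le(r/t)^{3/4}m_tF_t$, and so $\psi_r/m_r\le(r/t)^{1/4}F_t$. Since $\phi_r\ne\psi_r$ is possible only for $r<8b$,
\[
\sum_{r\le t}\frac{\phi_r}{rm_r}
\le\frac{F_t}{t^{1/4}}\sum_{r\le t}r^{-3/4}+\frac1K\sum_{r<8b}\Big(\frac1{r^{3/2}}+\frac1{rb}\Big)
\le4F_t+\frac{\zeta(3/2)+H_8}K\le10F_t .
\]
Here we used $H_{8b}\le bH_8$ and $1/K\le F_1\le F_t$. Multiplying by $3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
The upper bound follows from Lemma~\ref{lem:twoband}, since $16\cdot30<22^2$.

For the lower bound, fix a factorization with finite sensitivity and put $G_t=t\cE_t^2$. We show that $K(G)\le5$. This suffices, since $G\le\lambda^2F$ then implies $K(F)\le\lambda^2K(G)\le5\lambda^2$. We may assume $n<\infty$, as the infinite case follows by passing to leading blocks.

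The identity $(\bB\bC)_{1,1}=1$ gives $G_1\ge1$. It remains to show that $Q=\sum_r1/G_r$ is at most $4b^2$. Let $\omega_t=\sum_{r\ge t}G_r^{-2}$ and $\boldsymbol\Omega=\diag(\omega_t)$. Exchanging the order of summation gives
\[
\|\boldsymbol\Omega^{1/2}\bB\|_F^2\,\sens_b^2(\bC)=\sum_rG_r^{-2}G_r=Q .
\]
Apply Lemma~\ref{lem:markov} to $\boldsymbol\Omega^{1/2}\bA$ with $P=\{1,b+1,2b+1,\dots\}$. Since $q_i$ is non-increasing,
\begin{equation}\label{eq:Q}
\sqrt Q\ge\sum_{i\in P}\sqrt{q_i}\ge\frac1b\sum_{i=1}^n\sqrt{q_i},
\qquad\text{where}\quad
q_i=\sum_{r\ge i}\frac1{G_r^2}\sum_{t=i}^r\frac1{t^2}\ge\sum_{r\ge i}\frac{r+1-i}{i(r+1)G_r^2}.
\end{equation}
We have $\sum_{r\ge i}\frac i{r(r+1)}\le1$, so the Cauchy--Schwarz inequality yields
\[
\sqrt{q_i}\ge\sum_{r\ge i}\frac{\sqrt{r+1-i}}{(r+1)\sqrt r\,G_r}\ge\sum_{r\ge i}\frac{r+1-i}{r(r+1)G_r}.
\]
The sum of the right side over $i$ is $Q/2$. Thus \eqref{eq:Q} gives $\sqrt Q\ge Q/(2b)$, as required.
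\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
With $G_t=t\cE_t^2$, monotonicity gives $5\ge K(G)\ge(1+t/b^2)/G_t$. This is the first claim. For the other parts we apply Theorem~\ref{thm:curves} to three targets.

In (a), $F_t=1$ has budget $1+n/b^2$. In (b), $F_t=te_t^2=1+t/b^2$ has budget
\[
\frac{b^2}{b^2+1}+\sum_{t\le n}\frac1{b^2+t}=\Theta\big(\ln(2+n/b^2)\big).
\]
In (c) it is enough to consider $\alpha\ge1/2$, and we take $F_t=(1+t/b^2)\ln^{2\alpha}(e+t/b^2)$. Its budget is infinite for $\alpha=1/2$. For $\alpha>1/2$ it is at most $1+\int_0^\infty\frac{dx}{(1+x)\ln^{2\alpha}(e+x)}<\infty$.
\end{proof}

\subsection{Arbitrary Mechanisms}

Throughout this subsection $s\ge1$, because $\varepsilon<1$ and $\delta\le1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
We project all outputs onto the unit ball. This does not increase any error and ensures $\cR_t\le2$. So $t\cR_t^2\le16F_t$ for every $t$ outside the set
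\[
T=\{t:F_t<t/4\}.
\]
If $T$ is empty, we always output $\mathbf 0$. Otherwise let $n_0=\sup T$, and output $\mathbf 0$ after step $n_0$. By \eqref{eq:admissible}, $F_t\ge s$ and $t>4s$ for all $t\in T$.

\emph{A relaxed target.}
For $r\le n_0$, let $\widetilde F_r=F_t$, where $t$ is the first element of $T$ with $t\ge r$. Fix $t\in T$, and let $t^-$ be the preceding element of $T$, or $0$ if there is none. At least $\frac34(t-t^-)$ integers $r\in(t^-,t]$ satisfy $r>t/4$, and each of them has $F_r\le F_t<r$. Therefore
\begin{equation}\label{eq:relaxed}
\sum_{r\le n_0}\frac1{\widetilde F_r}=\sum_{t\in T}\frac{t-t^-}{F_t}
\le\frac43\sum_{r:\,F_r<r}\frac1{F_r}\le\frac{4b^2}{3s^2}.
\end{equation}
The first element of $T$ alone contributes more than $4$ to this sum, so $s<b$.

\emph{The mechanism.}
Let $\nu=\lceil s\rceil\le\min(b,2s)$ and $b'=\lfloor b/\nu\rfloor\ge b/(2\nu)$. Cut the stream into bins of $\nu$ consecutive steps, and form the stream of the first $\lfloor n_0/\nu\rfloor$ bin averages. Its $j$-th running mean is $\by_{j\nu}$. For neighboring inputs, the streams of averages differ on a $b'$-separated set, by at most $1/\nu$ in each row.

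We run Algorithm~\ref{alg:main} on the averages, with separation $b'$, target $F'_j=\widetilde F_{j\nu}$, and all noise divided by $\nu$. This is $(\varepsilon,\delta)$-private. At step $r$ we release the estimate with index $j=\lfloor r/\nu\rfloor$, or $\mathbf 0$ if $j=0$.

\emph{The error.}
By \eqref{eq:relaxed} and monotonicity of $\widetilde F$, the budget of $F'$ is
\[
K'\le\frac1s+\frac{4\nu^2}{b^2}\cdot\frac1\nu\cdot\frac{4b^2}{3s^2}\le\frac{24}\nu .
\]
Fix $t\in T$ and let $J=\lfloor t/\nu\rfloor$, so that $F'_J\le F_t$. Each estimate is used for at most $\nu$ steps. By Lemma~\ref{lem:twoband}, the total variance up to step $t$, before projection, is at most
\[
\nu\,(s/\nu)^2\cdot480K'F'_J\le11520F_t .
\]
The bias at step $r$ has norm at most $1$ for $r\le\nu$. For $r>\nu$ its norm is $\|\by_r-\by_{j\nu}\|_2\le2\nu/r$. The squared biases therefore sum to at most $5\nu\le10F_t$. Altogether, $t\cR_t^2\le11530F_t$.
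\end{proof}

For the lower bound we first consider a static problem, in which several means are estimated with different accuracies.

\begin{lemma}[Weighted Fingerprinting Bound]\label{lem:finger}
Suppose that each of $N$ users holds $J$ vectors in the unit ball of $\R^d$. Consider a mechanism that is $(\varepsilon,\delta)$-private with respect to setting all vectors of one user to zero, where $\varepsilon\in(0,1)$, $\delta\le1/(2000N^2)$ and $d\ge1152\ln(1/\delta)$. Suppose that, for every input and every $j\le J$, it estimates the average of the users' $j$-th vectors with mean squared error at most $\alpha_j^2$, where $0<\alpha_j\le1/5$. Then
\[
\sum_{j=1}^J\frac1{\alpha_j^2}\le c_1\frac{N^2}{s^2},\qquad c_1=3\cdot10^5 .
\]
\end{lemma}
\begin{proof}
Let $L=\ln(1/\delta)$, $g=\min(N,\lceil L/(4\varepsilon)\rceil)$ and $m=\lfloor N/g\rfloor$, so that $N/g\le2m$.

\emph{The input.}
Draw $\bth_1,\dots,\bth_J$ independently and uniformly from $[-1,1]^d$. Given these, draw $\bz_{u,j}\in\{\pm1\}^d$ for $u\le m$ and $j\le J$, with all coordinates independent and with mean $\bth_j$. Form $m$ disjoint groups of $g$ users. Every user in group $u$ holds the vectors $\bz_{u,j}/\sqrt d$, and the remaining users hold zeros.

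Let $\bS_j=\sum_u\bz_{u,j}$. Multiply the $j$-th output by $N\sqrt d/g$ and clip it to $[-m,m]^d$. The result $\widehat\bS_j$ satisfies
\begin{equation}\label{eq:acc}
\E\|\widehat\bS_j-\bS_j\|_2^2\le4m^2d\alpha_j^2\le m^2d/6 .
\end{equation}
Define the weights $a_j=(2m\alpha_j+1)^{-2}$ and $a=\sum_ja_j$, and set
\[
\bw_{u,j}=a_j\Big(\widehat\bS_j-\sum_{u'\ne u}\bz_{u',j}\Big),\qquad
T_u=\sum_j\langle\bw_{u,j},\bz_{u,j}-\bth_j\rangle .
\]
Write $\bw_u$ for the concatenation of the $\bw_{u,j}$. Every coordinate of $\bw_{u,j}$ is at most $2ma_j$ in absolute value. Using this, \eqref{eq:acc} and Minkowski's inequality, we get
\begin{equation}\label{eq:T}
|T_u|\le4mda,\qquad \E\|\bw_u\|_2^2\le\sum_ja_j^2d(2m\alpha_j+1)^2=da .
\end{equation}

\emph{Accuracy makes $T_u$ large.}
Under the uniform prior, the conditional mean of $\bth_j$ given all the signs is $\bS_j/(m+2)$, and $\E\|\bS_j\|_2^2=dm(m+2)/3$. The output is conditionally independent of the $\bth_j$ given the signs. Hence
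\[
\E\langle\widehat\bS_j,\bS_j-m\bth_j\rangle
=\frac{2\,\E\langle\widehat\bS_j,\bS_j\rangle}{m+2}
\ge\frac{\E\|\bS_j\|_2^2-\E\|\widehat\bS_j-\bS_j\|_2^2}{m+2}\ge\frac{dm}6 .
\]
Since $\E\langle\bz_{u',j},\bz_{u,j}-\bth_j\rangle=0$ for $u'\ne u$, it follows that $\sum_u\E T_u\ge mda/6$. Fix a group $u$ with $\E T_u\ge da/6$.

\emph{Privacy makes $T_u$ small.}
Let $p$ be the probability that $T_u>\sqrt{2L}\,\|\bw_u\|_2$. Suppose that the mechanism is run instead on the input in which group $u$ is set to zero, and that $\bw_u$ and $T_u$ are computed by the same formulas. Given the $\bth_j$, the vector $\bw_u$ is then independent of the signs of group $u$. By Hoeffding's inequality, the event has probability at most $e^{-L}=\delta$ in this experiment.

The two inputs differ in $g$ users. We apply group privacy for fixed signs and fixed $\bth_j$, and then average. Since $g\varepsilon\le L/4+1$, this gives
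\[
p\le e^{g\varepsilon}(\delta+g\delta)\le2eg\,\delta^{3/4},
\qquad\text{and so}\qquad
4mp\le8eN\delta^{3/4}\le\frac{8e}{2000^{3/4}}<\frac1{12}.
\]
Together with \eqref{eq:T}, we obtain
\[
\frac{da}6\le\E T_u\le\sqrt{2L}\,\E\|\bw_u\|_2+4mda\,p\le\sqrt{2Lda}+\frac{da}{12}.
\]
Thus $a\le288L/d\le1/4$.

In particular $a_j\le1/4$, which means $2m\alpha_j\ge1$, for every $j$. This has two consequences. First, $a_j\ge(4m\alpha_j)^{-2}$. Second, $m>1$, so $g<N$ and hence $m\le4N\varepsilon/L$. Since $s^2\le3dL/\varepsilon^2$,
\[
\sum_j\frac1{\alpha_j^2}\le16m^2a\le16\cdot16\cdot288\,\frac{N^2\varepsilon^2}{dL}\le c_1\frac{N^2}{s^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
We take $c=1152c_1$, which is also large enough for part (a). Let $F_t=c\,t\cR_t^2$. This sequence is non-decreasing.

\emph{The first condition.}
Fix a step $t\le s$. Let $h=\lceil t/2\rceil$, $N=\min(b,h)$ and $\ell=N\lfloor h/N\rfloor\ge t/4$. Let $N$ users, each holding one vector, submit it in round-robin order during the first $\ell$ steps. The rest of the stream is zero. The steps of each user are $b$-separated, because either $N=b$ or $\ell=N$.

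The users' average equals $r\by_r/\ell$ for every $r\in[h,t]$, and there are at least $t/2$ such $r$. Averaging the estimates $r\widehat\by_r/\ell$ gives mean squared error at most $32\cR_t^2$. Since $N\le s$, Lemma~\ref{lem:finger} with $J=1$ rules out every $\alpha_1^2<1/c_1$. Hence $\cR_t^2\ge1/(32c_1)$. For $t>s$ we use $F_t\ge F_{\lfloor s\rfloor}$ and $\lfloor s\rfloor\ge s/2$. In both cases,
\begin{equation}\label{eq:first}
F_t\ge\frac c{64c_1}\min(t,s)=18\min(t,s).
\end{equation}

\emph{The second condition, for $t<4b$.}
By \eqref{eq:first}, a step $t<4b$ with $F_t<t$ can exist only if $s<4b$, and it has $F_t\ge18s$. Therefore
\begin{equation}\label{eq:early}
\sum_{t<4b:\,F_t<t}\frac1{F_t}\le\frac{4b}{18s}\cdot\frac{4b}s=\frac89\cdot\frac{b^2}{s^2}.
\end{equation}

\emph{The second condition, for $t\ge4b$.}
Let $\ell_j=2^jb$ and $\tau_j=4\ell_j$ for $j\ge0$. Call $j$ \emph{active} if $F_t<t$ for some step $t\in[\tau_j,2\tau_j)$. For an active $j$ we have $F_{\tau_j}<2\tau_j$, and so
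\[
\alpha_j^2:=128\,\cR_{\tau_j}^2\le256/c\le1/25 .
\]
Fix a finite set of active indices, and let each of $b$ users hold one vector for every index $j$ in this set. During the steps in $(2\ell_j,4\ell_j]$, user $u$ submits their $j$-th vector at the steps congruent to $u$ modulo $b$. These intervals are disjoint, and the stream is zero outside them. The steps of each user are $b$-separated.

For every $r\in(2\ell_j,3\ell_j]$, the average of the $j$-th vectors equals
\[
\big((r+\ell_j)\by_{r+\ell_j}-r\by_r\big)/\ell_j .
\]
Replace the running means by their estimates and average over $r$. The error has norm at most $\frac4{\ell_j}\sum_{2\ell_j<t\le4\ell_j}\|\widehat\by_t-\by_t\|_2$. By the Cauchy--Schwarz inequality, its second moment is at most
\[
\frac{16}{\ell_j^2}\cdot2\ell_j\cdot4\ell_j\cR_{\tau_j}^2=\alpha_j^2 .
\]
Lemma~\ref{lem:finger} with $N=b$ bounds $\sum_j\alpha_j^{-2}$ over the chosen set, and hence over all active indices. By monotonicity of $F$,
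\[
\sum_{t\ge4b:\,F_t<t}\frac1{F_t}\le\sum_{j\text{ active}}\frac{\tau_j}{F_{\tau_j}}
=\frac{128}c\sum_{j\text{ active}}\frac1{\alpha_j^2}\le\frac19\cdot\frac{b^2}{s^2}.
\]
Adding \eqref{eq:early} proves \eqref{eq:admissible}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The constant target $F_t=s+ns^2/b^2$ is admissible. Together with the constant output $\mathbf 0$, this gives the upper bound.

Conversely, let $F_t=c\,t\cR_t^2$ be admissible. If $F_n\ge n/2$, then $\cR_n=\Omega(1)$. Otherwise $F_n\ge s$, and $F_t<t$ for all $t>n/2$. The second condition in \eqref{eq:admissible} then gives $F_n\ge ns^2/(2b^2)$. Hence $\cR_n^2=\Omega(s/n+s^2/b^2)$.
\end{proof}

\end{document}
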